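# The Bush–Gibson–Thomas law for lightly loaded elastic structures on a Gaussian foundation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a three-dimensional linear–elastic structure in frictionless unilateral contact with a rigid foundation whose height is a smooth stationary Gaussian field with sufficiently decaying correlations. The structure has a flat contact face with the nominal contact zone in its interior, and its design is a positive Lipschitz distribution of an isotropic material. The load factor $s$ and the roughness scale $\varepsilon$ tend to zero with $\varepsilon(\log 1/s)^{3/2}=o(s)$, while the shape of the roughness spectrum is fixed.

In this limit we determine the real area of contact and the distribution of the contact pressure, with all elastic interactions retained. For isotropic roughness with root mean square slope $h'$, and a uniform surface modulus $E^*$, the ratio of area to contact force tends to $\sqrt{2\pi}/(E^*h')$, and the pressure has a Rayleigh distribution. This proves, for the full contact problem, the law that Bush, Gibson and Thomas derived in 1975 for independent asperities. The convergence is uniform in the design, so the stochastic bilevel design problem has an explicit deterministic limit.

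## 1 Introduction

We study the contact between an elastic structure and a random rigid foundation, and its effect on the optimal design of the structure.

Christiansen et al. (2000) formulated structural optimization as a stochastic bilevel program in which the loads, the material and the foundation may all be random. They stressed that the contact pressure is very sensitive to the initial gap, so that uncertainty in the gap may matter almost as much as uncertainty in the load. Their computations treat random loads only. The dependence of the pressure on a random gap, and the resulting error in the average-case model, were left undetermined.

The difficulty lies in the lower-level problem. A rough foundation is touched in many small spots. Their positions are unknown, and each spot displaces all the others through an elastic field that decays only as the inverse distance.

We solve this problem asymptotically under light load and for a fixed Gaussian spectrum. The structure is three-dimensional and may be heterogeneous. Apart from a flat contact face, whose rim the nominal contact zone must avoid, its shape is arbitrary. The average-case model turns out to predict the displacements correctly, but not the pressure. The average-case pressure determines the local fraction of the surface that is in contact. The pressure within the spots has a law that depends only on the surface material and on the slope statistics of the foundation.

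We first describe the deterministic problem and review earlier work. Section 2 presents the stochastic model and the results. Section 3 approximates the equilibrium state by a field of Hertz contacts. Section 4 controls the contact set and completes the proof.

### 1.1 The deterministic problem

Points of $\mathbb R^3$ are written $(z,z_3)$, with $z\in\mathbb R^2$. The structure occupies a bounded Lipschitz domain $\Omega$ with a flat face: for some bounded open $\Gamma'\subset\mathbb R^2$ and $d>0$,
$$\Omega\cap(\Gamma'\times(-d,d))=\Gamma'\times(0,d).$$
Contact may occur on a Lipschitz domain $\Gamma$ with $\overline\Gamma\subset\Gamma'$. The structure is clamped on a part of $\partial\Omega$ that has positive area and positive distance from $\Gamma'\times(0,d)$. Let $\mathcal V$ be the corresponding subspace of $H^1(\Omega;\mathbb R^3)$, with norm $\|\cdot\|$.

The design $x$ scales a positive definite isotropic elasticity tensor $\mathbb A$ with plane-strain modulus $E^*$. It belongs to
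$$\mathcal X:=\Big\{x:\overline\Omega\to[l,u]\ \Big|\ \int_\Omega x=V,\quad \operatorname{Lip}(x)\le L\Big\},\qquad l>0 .$$
This is a slope-constrained design set, as in Petersson and Sigmund (1998). It is compact under uniform convergence, and we take it to be nonempty. With $e(y)$ the strain, the stiffness form is
$$a_x(y,\varphi):=\int_\Omega x\,\mathbb A e(y):e(\varphi).$$

The load $F\in\mathcal V^*$ acts on $\Gamma'\times[0,d)$ only through a square-integrable body force. The initial gap is $g\in C^2(\mathbb R^2)$. The equilibrium state is
$$y^0_x:=\arg\min\{\tfrac12a_x(y,y)-F(y)\mid y\in\mathcal V,\ y_3+g\ge0\text{ on }\Gamma\}.\tag{1}$$
Its contact pressure, the *nominal pressure*, is the non-negative measure $\lambda_x$ on $\overline\Gamma$ defined by $a_x(y^0_x,\varphi)-F(\varphi)=\langle\lambda_x,\varphi_3\rangle$. It is complementary to the final gap $w^0:=(y^0_x)_3+g$.

We next recall what is known about rough contact. Archard (1957) and Greenwood and Williamson (1966) showed that collections of Hertz contacts can have an area nearly proportional to the load. Greenwood and Tripp (1967) coupled such a collection to a deformable bulk. Bush et al. (1975) placed an independent Hertz contact at every summit of an isotropic Gaussian surface. At vanishing load they found
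$$\text{area}=\kappa\,\frac{\text{force}}{E^*h'},\qquad \kappa=\sqrt{2\pi}.$$
Bush et al. (1979) treated anisotropic surfaces by the same method. The theory of Persson (2001) rests on a different approximation and gives $\kappa=\sqrt{8/\pi}$.

Simulations of the full problem typically give values between these two (Hyun et al., 2004; Prodanov et al., 2014; Yastrebov et al., 2017). The last two papers name the omission of long-range elastic interaction as a principal defect of asperity models. The behaviour of $\kappa$ at very small loads is still under discussion (see, for example, arXiv:2612.43834).

On the mathematical side, Caffarelli and Mellet (2008) and Deangelis et al. (2026) homogenize fractional obstacle problems with random obstacles. There, the small sets that carry the constraint are prescribed, and the object sought is the effective equation or energy. We know of no earlier proof of the light-load value of $\kappa$, or of the light-load pressure distribution, for the full contact problem.

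## 2 The stochastic bilevel model

Let $h$ be a random field on $\mathbb R^2$. We replace the load by $sF$ and the gap by
$$g_\omega(z):=s\,g(z)-\varepsilon h(z/\varepsilon).$$
The nominal strains are then of order $s$, while the slope of the roughness is of order one. The lower-level problem is
$$y:=\arg\min\{\tfrac12a_x(\varphi,\varphi)-sF(\varphi)\mid \varphi\in\mathcal V,\ \varphi_3+g_\omega\ge0\text{ on }\Gamma\}.\tag{2}$$
Its pressure $p$, final gap $w$ and contact set $\mathcal A$ are given by
$$\langle p,\varphi_3\rangle=a_x(y,\varphi)-sF(\varphi),\qquad w:=y_3+g_\omega,\qquad \mathcal A:=\{z\in\Gamma\mid w(z)=0\}.$$
By Lemma 2.7 below, $p\in L^2_{\rm loc}(\Gamma)$. By complementarity, $p$ vanishes almost everywhere outside $\mathcal A$. The average-case model replaces $g_\omega$ by its mean, and has the solution $(sy^0_x,s\lambda_x)$.

The upper-level problem is
$$\underset{x\in\mathcal X}{\text{minimize}}\quad f_{s,\varepsilon}(x):=\mathbb E\Big[f(x,y/s)+\frac1s\int_{\mathcal A}U(z,p(z))\,dz\Big].\tag{3}$$
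Here $f$ is continuous on $\mathcal X\times\mathcal V$, with $|f(x,y)|\le C(1+\|y\|^2)$. The function $U$ is continuous on $\Gamma\times[0,\infty)$, satisfies $|U(z,t)|\le C(1+t^2)$, and vanishes for $z$ outside a compact subset of $\Gamma$.

### 2.1 Properties of the model

ASSUMPTION 2.1 (Gaussian foundation). *The field $h$ is centred, stationary and Gaussian. Its covariance $\mathcal C$ is $C^\infty$, $\mathcal C(0)=1$, and $\Sigma:=-\nabla^2\mathcal C(0)$ is positive definite. For some $\gamma>0$, the derivatives of $\mathcal C$ of orders zero to four are $O(|z|^{-1-\gamma})$.*

The decay holds with $\gamma=1/2$ for every radial, compactly supported, piecewise smooth spectral density. This includes the band-limited self-affine spectra used in simulations.

ASSUMPTION 2.2 (Interior nominal contact). *The measures $\lambda_x$, $x\in\mathcal X$, are supported in one compact set $\Gamma_*\subset\Gamma$.*

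All limits are taken as
$$s\to0,\qquad \varepsilon\,(\log 1/s)^{3/2}/s\to0.\tag{4}$$

We use Hertz's solution in the following form (Johnson, 1985, Chapters 3 and 4). There are $p_0>0$ and a positive definite matrix $M$ such that the pressure
$$P(b):=p_0\,(1-b\cdot Mb)_+^{1/2},\qquad b\in\mathbb R^2,$$
applied to the half-space $\{(b,t)\mid t>0\}$ with tensor $\mathbb A$, produces a displacement $Y$ with
$$W(b):=Y_3(b,0)-1+\tfrac12b\cdot\Sigma b\ \ge0,\qquad PW=0 .$$
The field $Y$ is continuous and decays as the inverse distance. Since $P\in H^{1/2}$, we have $\nabla Y\in H^1$. Outside the contact ellipse, $W$ is analytic and non-constant. If $\Sigma=\frac12h'^2I$, then $p_0=\sqrt2E^*h'/\pi$.

Let $Z$ be the Rayleigh variable with
$$\mathbb P(Z>t)=\exp(-t^2/p_0^2),\qquad \mathbb EZ=p_0\sqrt\pi/2 .$$
On the contact face we write $x(z)$ for $x(z,0)$.

THEOREM 2.3 (Pressure and area under light load). *Under Assumptions 2.1 and 2.2, the following hold in the limit (4), uniformly in $x\in\mathcal X$.*

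(i) $\mathbb E\|y/s-y^0_x\|^2\to0$.

(ii) *For every $U$ as in (3),*
$$\mathbb E\left|\frac1s\int_{\mathcal A}U(z,p)\,dz-\int_\Gamma\lambda_x(z)\,\frac{\mathbb E\,U(z,x(z)Z)}{x(z)\,\mathbb EZ}\,dz\right|\to0 .$$

(iii) *The total area of contact satisfies*
$$\mathbb E\left|\frac{|\mathcal A|}{s}-\int_\Gamma\frac{\lambda_x(z)}{x(z)\,\mathbb EZ}\,dz\right|\to0 .$$

The proof occupies Sections 3 and 4. We first draw two consequences.

COROLLARY 2.4 (The Bush–Gibson–Thomas law). *In the setting of Theorem 2.3, let $\Sigma=\frac12h'^2I$, and fix a design with $x=1$ on $\Gamma$ and $\lambda_x\ne0$. Then, in probability,*
$$\frac{|\mathcal A|}{\langle p,1\rangle}\to\frac{\sqrt{2\pi}}{E^*h'},\qquad\frac{|\{p>t\}|}{|\mathcal A|}\to\exp\Big(-\frac{\pi^2t^2}{2(E^*h')^2}\Big),\quad t>0 .$$

Proof: By (i), $\langle p,1\rangle/s\to\int\lambda_x$. Since $\mathbb EZ=E^*h'/\sqrt{2\pi}$, part (iii) gives the first limit. By (ii) and (iii), the contact area outside a neighbourhood of $\Gamma_*$ is $o(s)$. The second limit then follows from (ii), on bounding the indicator of $(t,\infty)$ above and below by continuous functions. □

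COROLLARY 2.5 (The deterministic limit of the design problem). *In the setting of Theorem 2.3, $f_{s,\varepsilon}$ converges uniformly on $\mathcal X$ to the continuous function*
$$f_0(x):=f(x,y^0_x)+\int_\Gamma\lambda_x(z)\,\frac{\mathbb E\,U(z,x(z)Z)}{x(z)\,\mathbb EZ}\,dz .$$
*The optimal values of (3) converge to $\min_{\mathcal X}f_0$, and every limit point of asymptotically optimal designs minimizes $f_0$.*

Proof: Continuity follows from Lemma 2.7 below. Theorem 2.3 and the growth bound on $f$ give convergence along every convergent sequence of designs. Since $\mathcal X$ is compact, the convergence is uniform, and the remaining claims follow. □

REMARK 2.6 (Interpretation and scope). Let $U(z,t)=t^2$ near $\Gamma_*$. The average-case model assigns the cost $s^2\int\lambda_x^2$, which rewards a level pressure distribution. The true expected cost is
$$\frac{2p_0}{\sqrt\pi}\,s\int x\lambda_x+o(s).$$
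It is of a larger order, and it is linear in the nominal pressure. If the surface material is uniform and the total contact force is given, levelling the nominal pressure gains nothing to leading order.

We prove no rate of convergence. The small parameter in the proof is $(\log1/s)^{-1/2}$, so the theorem is compatible with the values $\kappa\approx2$ computed at moderate loads. It does not cover plane sheets, or spectra whose bandwidth grows during the limit. □

LEMMA 2.7 (Regularity). *Let $\Gamma_0$ be open with $\overline{\Gamma_0}\subset\Gamma$, and let $\Omega_0:=\Gamma_0\times(0,d/2)$. Then*
$$\|\nabla^2y\|^2_{L^2(\Omega_0)}\le C\big(\|y\|^2+s^2+\langle p,|\nabla^2g_\omega|\rangle\big),\tag{5}$$
*and $p=-x(\mathbb Ae(y))_{33}$ on $\Gamma_0$. Under Assumption 2.2, the states $y^0_x$ are bounded in $H^2$ near $\overline\Gamma\times[0,d/2]$, and $x\mapsto(y^0_x,\lambda_x)$ is continuous into $\mathcal V\times L^2(\Gamma)$.*

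Proof: This is the classical difference quotient argument (see Kinderlehrer, 1981). Let $D_k$ be the centred second difference with a small tangential step $k$, and let $0\le\chi\le1$ be a cut-off function supported in $\Gamma\times[0,d)$. Since $w+\frac12\chi^2D_kw\ge0$, the field $y+\frac12\chi^2D_k(y+g_\omega e_3)$ is admissible. Hence
$$-a_x(y,\chi^2D_ky)\le-sF(\chi^2D_ky)+\langle p,\chi^2D_kg_\omega\rangle .$$
Divide by $|k|^2$, sum by parts, and use Korn's inequality and the Lipschitz bound on $x$. This bounds the tangential derivatives of $\nabla y$ as in (5). The equilibrium equation bounds $\partial_3^2y$, and Green's formula identifies $p$.

The same estimate applies to (1). On $\Gamma'\setminus\Gamma_*$ the state $y^0_x$ is traction-free, so the usual Neumann estimate applies there. Thus the $\lambda_x$ are bounded in $H^{1/2}$, and precompact in $L^2$. Uniform coercivity makes $y^0_x$ continuous in $x$, and the continuity of $\lambda_x$ follows. □

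## 3 Approximation by Hertz contacts

By compactness, it suffices to prove Theorem 2.3 along a sequence satisfying (4) on which the designs converge uniformly. The nominal pressures then converge in $L^2$. We drop the index $x$, and write $x_\infty$ and $\lambda_\infty$ for the limits. Put
$$\eta:=y-sy^0,\qquad\text{so that}\qquad a(\eta,\varphi)=\langle p-s\lambda,\varphi_3\rangle .$$

For $\delta>0$, the Hertz solution with indentation $\delta$ is
$$Y_\delta(b,t):=\delta\,Y(b/\sqrt\delta,t/\sqrt\delta),\qquad P_\delta(b):=p_0(\delta-b\cdot Mb)_+^{1/2}.$$
Both are zero for $\delta\le0$. For all $\delta$, let $W_\delta(b):=(Y_\delta)_3(b,0)-\delta+\frac12b\cdot\Sigma b$. Gradients of these fields are taken in $(b,t)$.

Let $d\mathfrak m:=e^{-\delta}\,d\delta\,db$ on $\{\delta>0\}$, and $a_0:=\pi/\sqrt{\det M}$. Substituting $\delta-b\cdot Mb$ for $\delta$ gives
$$\int_{\{P_\delta>0\}}G(P_\delta(b))\,d\mathfrak m=a_0\,\mathbb E\,G(Z).\tag{6}$$
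In particular, $\bar P:=\int P_\delta\,d\mathfrak m=a_0\mathbb EZ$. Put $\mu_0:=\lambda_\infty/(\bar Px_\infty)$, extended by zero.

Fix an accuracy $\alpha\in(0,\frac12]$ and make two choices.

First, choose a smooth $\mu>0$ on $\mathbb R^2$, constant outside a compact set, with
$$\int_{\Gamma'}\frac{(\mu-\mu_0)^2}{\mu}\le\alpha^2.\tag{7}$$
A small constant plus a mollification of $\mu_0$ will do. It follows that $\int_{\Gamma'}\mu\le C$ and $\int_{\Gamma'}|\mu-\mu_0|\le C\alpha$.

Second, choose a smooth, compactly supported field $\hat Y$ on the closed half-space with
$$\|\nabla(\hat Y-Y)\|_{H^1}\le\alpha,\qquad \hat W:=\hat Y_3(\cdot,0)-1+\tfrac12b\cdot\Sigma b\ge0.\tag{8}$$
To obtain it, translate $Y$ slightly in $t$, cut it off far away, and add a small bump to its third component. Define $\hat Y_\delta$ and $\hat W_\delta$ by the same scaling as above. Then $\hat W_\delta\ge0$ for all real $\delta$.

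Constants $C$ do not depend on $\alpha$. Constants $C'$ may depend on $\alpha$ and on truncation levels $K$. The symbol $o(\cdot)$ refers to (4) with $\alpha$ fixed.

### 3.1 Local coordinates

Define $T$, $\tau$ and $\rho$ by
$$\frac{\sqrt{\det\Sigma}}{(2\pi)^{3/2}}\,\frac{e^{-T^2/2}}{T}=s,\qquad\tau(z):=\sqrt{T^2-2\log\mu(z)},\qquad\rho:=\frac\varepsilon T .$$
The height $\varepsilon\tau$ will be the level at which contact begins, and $\rho$ the size of a contact spot. We have $T^2\sim2\log(1/s)$ and $|\tau-T|+|\nabla\tau|\le C'/T$. Condition (4) gives
$$\varepsilon^2T^2=o(s\rho),\qquad\rho=o(s).\tag{9}$$

High peaks of a Gaussian field are nearly paraboloids (Lindgren, 1972). We use this without locating the peaks, by reading off the position relative to a peak, and the height of that peak, from the local slope and height. With $h$ and its derivatives evaluated at $z/\varepsilon$, put
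$$b(z):=-\Sigma^{-1}\nabla h,\qquad\delta(z):=T(h-\tau(z))+\tfrac12b\cdot\Sigma b .$$
Then
$$\varepsilon h=\varepsilon\tau+\rho\,(\delta-\tfrac12b\cdot\Sigma b).\tag{10}$$

The Gaussian matrix $H:=\nabla^2h+h\Sigma$ is independent of $(h,\nabla h)$ at the same point. Differentiation gives $\rho\nabla b=I+D$ and $\rho\nabla\delta=D^{\mathsf T}\Sigma b-\varepsilon\nabla\tau$, where $D=(h/T-1)I-\Sigma^{-1}H/T$. Therefore
$$|\rho\nabla b-I|+|\rho\nabla\delta|\le C'T^{-1}(1+|\delta|+|b|)^3(1+|H|).\tag{11}$$

LEMMA 3.1 (Statistics of the local coordinates). *The following hold uniformly in $z$.*

(i) *If $G$ vanishes outside $\{|b|^2\le K\delta\}$ and $\int|G|e^{-\delta/2}d\delta\,db<\infty$, then*
$$s^{-1}\,\mathbb E\,G(\delta(z),b(z))\to\mu(z)\int G\,d\mathfrak m .$$
*The convergence is uniform over functions dominated by one such $G$.*

(ii) *For $i=1,2$, let $X_i(z)$ be a function of $z$ and $(h,\nabla h,\nabla^2h)(z/\varepsilon)$ that vanishes unless $|\delta(z)|+|b(z)|\le K$. If $\mathbb EX_i(z)^4\le sN_i^4$ for all $z$, then*
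$$|\operatorname{Cov}(X_1(z),X_2(z+\rho v))|\le C'sN_1N_2\,(1+|v|)^{-1-\gamma/2}.$$

(iii) *If $X_i=G_i(\delta,b)$, with $G_i$ continuous and compactly supported in $\{\delta>0\}$, then for each $v$,*
$$s^{-1}\operatorname{Cov}(X_1(z),X_2(z+\rho v))\to\mu(z)\int G_1(\delta,b)\,G_2(\delta,b+v)\,d\mathfrak m .$$

Proof: (i) The variables $h$ and $\nabla h$ at one point are independent. With $q:=\delta-\frac12b\cdot\Sigma b$, the density of $(\delta,b)$ is therefore
$$s\mu(z)\exp\big(-\delta-q(\tau/T-1)-q^2/(2T^2)\big).$$
On the support of $G$ we have $|q|\le C'\delta$, so dominated convergence applies.

(ii) The variable $X_i$ vanishes outside the event $B_i$ that $|h-T|\le K'/T$ at the corresponding point, for a suitable $K'$. We have $\mathbb P(B_i)\le C's$.

Let $\beta:=T^2(1-\mathcal C(v/T))$. A covariance that tends to zero equals one only at the origin, and $\Sigma$ is positive definite. Hence $\beta\ge c\min(|v|^2,T^2)$ for some $c>0$. Given the first height, on $B_1$, the second height has variance at most $2\beta/T^2$. For $B_2$ to occur, it must exceed its conditional mean by at least $(\beta-2K')/T$. Thus
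$$\mathbb P(B_1\cap B_2)\le C'se^{-\beta/4}.$$
Hölder's inequality, together with $s\le Ce^{-T^2/2}$ for the product of the means, gives
$$|\operatorname{Cov}|\le C'sN_1N_2\exp\big(-c\min(|v|^2,T^2)\big),$$
with a smaller $c$.

The correlation between square-integrable functions of two jointly Gaussian vectors is at most the largest correlation between linear functions of them (Gebelein's inequality; see Janson, 1997, Chapter 10). Since $\mathbb EX_i^2\le C'sN_i^2$, Assumption 2.1 also gives
$$|\operatorname{Cov}|\le C'sN_1N_2\,(T/|v|)^{1+\gamma}.$$
Use the first bound for $|v|\le T$, and a weighted geometric mean of the two for $|v|>T$.

(iii) Move $z/\varepsilon$ to the origin and condition on $(\delta,b)$ in a compact set. Gaussian regression gives
$$h=h(0)\,\mathcal C+b\cdot\nabla\mathcal C+h^\circ .$$
Here $h^\circ$ is independent of $(\delta,b)$, and vanishes at the origin together with its gradient. Since $h(0)=T+O(1/T)$, we have in probability
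$$T\big(h(v/T)-h(0)\big)\to-b\cdot\Sigma v-\tfrac12v\cdot\Sigma v,\qquad\nabla h(v/T)\to-\Sigma(b+v).$$
Hence the coordinates at $z+\rho v$ converge to $(\delta,b+v)$. Now use the density in (i). The product of the means is $O(s^2)$. □

### 3.2 The displacement and the pressure

We construct a corrector in the spirit of Cioranescu and Murat (1982), and compare it with the solution as in the error estimate of Falk (1974).

Fix a cut-off function $0\le\chi\le1$ supported in $\Gamma'\times[0,d)$. Let it be independent of $z_3$ for $z_3\le d/2$, and equal to one near $\overline\Gamma\times[0,d/2]$. Define
$$\hat\eta(z,z_3):=\chi\,\big(\varepsilon\tau(z)\,e_3+\rho\,\hat Y_{\delta(z)}(b(z),z_3/\rho)\big).$$
By (10), on $\Gamma$,
$$\hat w:=\hat\eta_3-\varepsilon h(\cdot/\varepsilon)=\rho\,\hat W_\delta(b)\ge0 .$$
Thus $sy^0+\hat\eta$ is admissible in (2), for every realization of $h$.

Write
$$\nabla\hat\eta=\chi\,(\nabla\hat Y_\delta)(b,z_3/\rho)+N.\tag{12}$$
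The remainder $N$ consists of $\nabla(\chi\varepsilon\tau e_3)=O(\varepsilon T)$ and of terms containing either $\rho\nabla\chi$ or one of the errors in (11). The field $\hat Y_\delta$ is supported in $\{|b|^2+t^2\le K\delta\}$. There, $\partial_\delta\hat Y_\delta=O(1)$ and $\partial_t\partial_\delta\hat Y_\delta=O(\delta^{-1/2})$. Hence (9) and Lemma 3.1(i) give
$$\mathbb E\|N\|^2_{L^2(\Omega)}=o(s\rho),\quad\mathbb E\|N(\cdot,0)\|^2_{L^2(\Gamma)}=o(s),\quad\mathbb E\|\partial_3N\|^2_{L^2(\Gamma\times(0,d/2))}=o(s/\rho).\tag{13}$$

PROPOSITION 3.2 (Approximation in energy). *We have*
$$\limsup\,(s\rho)^{-1}\,\mathbb E\|\eta-\hat\eta\|^2\le C\alpha .\tag{14}$$
*Consequently,*
$$\mathbb E\|\eta\|^2\le Cs\rho,\qquad\mathbb E\|\nabla\eta\|^2_{L^2((\Gamma'\setminus\Gamma_*)\times(0,d))}=o(s\rho).\tag{15}$$

Proof: We introduce a trial pressure, reduce (14) to a complementarity term and an equilibrium residual, and estimate these two in turn.

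*The trial pressure.* Choose $\zeta\in C_c^\infty(0,\infty)$ with $0\le\zeta\le1$ and $\int_0^\infty(1-\zeta)(1+\delta)^3e^{-\delta}d\delta\le\alpha^2$. Put
$$\hat p:=s\lambda\,\frac{\zeta(\delta)P_\delta(b)}{\mathbb E[\zeta(\delta)P_\delta(b)]}=x\,\theta_s\,\zeta(\delta)P_\delta(b),\qquad\theta_s:=\frac{s\lambda}{x\,\mathbb E[\zeta(\delta)P_\delta(b)]}.$$
Then $\hat p\ge0$, $\mathbb E\hat p=s\lambda$ and $\hat pw^0=0$. By Lemma 3.1(i), $\theta_s$ converges in $L^2$ to
$$\theta=\frac{\mu_0}{\mu}\cdot\frac{\bar P}{\int\zeta P_\delta\,d\mathfrak m}.$$
By (7), $\int_{\Gamma'}(1-\theta)^2\mu\le C\alpha^2$.

*Comparison.* Let $\Delta:=\eta-\hat\eta$, and define the residual
$$\ell(\varphi):=a(\hat\eta,\varphi)-\int(\hat p-\mathbb E\hat p)\,\varphi_3 .$$
Then $a(\Delta,\Delta)=\langle p-\hat p,\Delta_3\rangle-\ell(\Delta)$. The admissibility of $sy^0+\hat\eta$ gives $\langle p,\Delta_3\rangle\le0$. Also $\Delta_3=w-sw^0-\hat w$ on $\Gamma$, so $-\int\hat p\Delta_3\le\int\hat p\hat w$. By coercivity,
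$$\|\Delta\|^2\le C\Big(\int\hat p\hat w+\|\ell\|_{\mathcal V^*}^2\Big).\tag{16}$$

*Complementarity.* Since $PW=0$,
$$\int P\hat W\,db=\int P\,(\hat Y_3-Y_3)\,db=\int\mathbb Ae(Y):e(\hat Y-Y)\le C\alpha .$$
Scaling and Lemma 3.1(i) now give $\limsup(s\rho)^{-1}\mathbb E\int\hat p\hat w\le C\alpha$.

*The residual.* Put
$$S(z,z_3):=x(z)\,\chi(z,0)\,\zeta(\delta)\,\big(\mathbb Ae(\hat Y_\delta)\big)(b,z_3/\rho).$$
Its mean is $O(s)$ and is supported in a layer of thickness $O(\rho)$, so $\|\mathbb ES\|^2_{L^2}=o(s\rho)$. By (12), (13), the Lipschitz bound on $x$ and the choice of $\zeta$,
$$\limsup\,(s\rho)^{-1}\,\mathbb E\|x\mathbb Ae(\hat\eta)-(S-\mathbb ES)\|_{L^2}^2\le C\alpha^2 .$$
It remains to estimate the functional
$$\varphi\mapsto\int(S-\mathbb ES):\nabla\varphi-\int(\hat p-\mathbb E\hat p)\varphi_3=\int\varphi\cdot d(\nu-\mathbb E\nu).$$
Here the vector measure $\nu$ has volume density $-\operatorname{div}S$ and surface density $-Se_3-\hat pe_3$.

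For a vector measure on $\mathbb R^3$, the Newtonian energy is
$$I(\nu):=\iint\frac{d\nu(X)\cdot d\nu(X')}{|X-X'|}=4\pi\sup\Big\{\Big(\int\varphi\cdot d\nu\Big)^2\ \Big|\ \varphi\in C_c^\infty,\ \|\nabla\varphi\|_{L^2(\mathbb R^3)}\le1\Big\}.$$
Fields in $\mathcal V$ extend boundedly to $H^1(\mathbb R^3)$. The squared dual norm of our functional is therefore at most $CI(\nu-\mathbb E\nu)$.

In the depth variable $t=z_3/\rho$, the volume density of $\nu$ is $-\rho\operatorname{div}S$. By (11), it equals
$$-x\chi\,\zeta(\delta)\,(\operatorname{div}\mathbb Ae(\hat Y_\delta))(b,t)$$
plus an error bounded by $C'T^{-1}(1+|H|)$. Both terms vanish unless $|\delta|+|b|+t\le K$.

Expand $\mathbb EI(\nu-\mathbb E\nu)$ as an integral of covariances, and substitute $z'=z+\rho v$. The kernel becomes
$$\rho\,(|v|^2+|t-t'|^2)^{-1/2}dv\le\rho\,|v|^{-1}dv .$$
The function $|v|^{-1}(1+|v|)^{-1-\gamma/2}$ is integrable on $\mathbb R^2$. By Lemma 3.1(ii), the terms containing the error therefore contribute $o(s\rho)$.

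Every other term of $\nu$ is a field of the kind in Lemma 3.1(iii), multiplied by a deterministic coefficient, $x\chi$ or $x\theta_s$, that converges in $L^2$. Lemma 3.1(ii)–(iii), the continuity of translations in $L^2$ and dominated convergence give
$$(s\rho)^{-1}\,\mathbb EI(\nu-\mathbb E\nu)\to\int_{\Gamma'}\mu(z)\int_0^\infty I(\nu_{z,\delta})\,e^{-\delta}d\delta\,dz .$$
The measure $\nu_{z,\delta}$ lives on the closed half-space. Since $Y_\delta$ is in equilibrium with $P_\delta$, it represents the functional
$$\varphi\mapsto x_\infty(z)\,\zeta(\delta)\int\mathbb Ae\big(\chi(z,0)\hat Y_\delta-\theta(z)Y_\delta\big):e(\varphi)\,db\,dt .$$
We have $\chi=1$ on $\Gamma$ and $\theta=0$ elsewhere, so $|\chi-\theta|\le|1-\theta|$. By (8) and scaling,
$$I(\nu_{z,\delta})\le C\delta^{5/2}\big(\alpha^2+(1-\theta(z))^2\big).$$
Thus $\limsup(s\rho)^{-1}\mathbb E\|\ell\|^2_{\mathcal V^*}\le C\alpha^2$, and (16) gives (14).

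Finally, let $\mathcal O\subset\Gamma'$ be measurable. By (12), (13) and Lemma 3.1(i),
$$\mathbb E\|\nabla\hat\eta\|^2_{L^2(\mathcal O\times(0,d))}\le\Big(C\int_{\mathcal O}\mu+o(1)\Big)s\rho .$$
Taking $\mathcal O=\Gamma'$ and $\alpha=\frac12$ gives the first part of (15). For $\mathcal O=\Gamma'\setminus\Gamma_*$, (7) gives $\int_{\mathcal O}\mu\le\alpha^2$. Since $\eta$ does not depend on $\alpha$, the second part follows. □

PROPOSITION 3.3 (Approximation of the pressure and the slope). *For $\Gamma_0$ as in Lemma 2.7,*
$$\limsup\,s^{-1}\,\mathbb E\Big(\|p-xP_\delta(b)\|^2_{L^2(\Gamma_0)}+\|\nabla w-(\nabla\hat W_\delta)(b)\|^2_{L^2(\Gamma_0)}\Big)\le C\alpha^{1/2}.$$

Proof: We first bound the right-hand side of (5). By (15) and (9), $\mathbb E\|y\|^2\le Cs^2$ and $\mathbb E\langle p,1\rangle\le Cs$.

Let $k(z):=(|\nabla^2h(z/\varepsilon)|-K_0T)_+$. For a sufficiently large constant $K_0$, Gaussian tails give $\mathbb E(k^2+\varepsilon^2|\nabla k|^2)\le s^2$. The field $\varphi:=\chi k\,(1-z_3/\varepsilon)_+e_3$ then satisfies $\mathbb E\|\varphi\|^2\le Cs^2/\varepsilon$. Hence, by (15),
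$$\mathbb E\langle p,k\rangle=s\int\lambda\,\mathbb Ek+\mathbb E\,a(\eta,\varphi)\le Cs .$$
It follows that $\mathbb E\langle p,|\nabla^2g_\omega|\rangle\le CsT/\varepsilon=Cs/\rho$. Combining Lemma 2.7 with (8), (12) and (13), we obtain
$$\limsup\,(\rho/s)\,\mathbb E\|\partial_3\nabla\Delta\|^2_{L^2(\Omega_0)}\le C .$$

Apply the trace inequality
$$\|G(\cdot,0)\|^2_{L^2(\Gamma_0)}\le C\|G\|_{L^2(\Omega_0)}\big(\|G\|_{L^2(\Omega_0)}+\|\partial_3G\|_{L^2(\Omega_0)}\big)$$
to $G=\nabla\Delta$. With (14), this gives
$$\limsup\,s^{-1}\,\mathbb E\|\nabla\Delta(\cdot,0)\|^2_{L^2(\Gamma_0)}\le C\alpha^{1/2}.$$
The terms $s\nabla y^0$ and $s\nabla g$ have squared norm $O(s^2)$ on $\Gamma_0$. By (13), the same bound thus holds for $\nabla y-(\nabla\hat Y_\delta)(b,0)$.

The slope estimate follows from $\nabla w=\nabla y_3+s\nabla g+\Sigma b$. The pressure estimate follows from $p=-x(\mathbb Ae(y))_{33}$ and Lemma 3.1(i), because (8) gives $\|P+(\mathbb Ae(\hat Y))_{33}\|_{L^2(\mathbb R^2)}\le C\alpha$. □

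## 4 The contact set

Convergence of the pressure does not yet give convergence of the area. The structure could graze a very large number of lower summits, which would add area while carrying almost no force. Such contacts must lie where the slope of the foundation is small, and we now show that they are negligible.

### 4.1 Grazing contacts

The idea is to raise a grazing summit slightly. This stores elastic energy, but changes the Gaussian density only by a bounded factor.

PROPOSITION 4.1 (Grazing and outlying contacts). *For every $r>0$,*
$$\limsup\,s^{-1}\,\mathbb E\,|\mathcal A\cap\{|b|\le r\}|\le Cr.\tag{17}$$
*For every open neighbourhood $\Gamma_0$ of $\Gamma_*$,*
$$\mathbb E\,|\mathcal A\setminus\Gamma_0|=o(s).\tag{18}$$

Proof: Cover $\Gamma$ by a grid of squares $Q$ of side $c\varepsilon$. Let $B_Q\subset\Omega$ be the half-ball of radius $R\varepsilon$ about the centre of $Q$. The small constant $c\le1$ and the large constant $R$ are chosen below. Put
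$$m_Q:=\varepsilon^{-2}|\mathcal A\cap Q|,\qquad\mathcal E_Q:=\varepsilon^{-3}\int_{B_Q}|\nabla\eta|^2 .$$
By bounded overlap and (15),
$$\varepsilon^2\sum_Q\mathbb E\,\mathcal E_Q\le Cs/T.\tag{19}$$
When working in one square, we move its centre to the origin and use $\varepsilon$ as the unit of length.

*A deterministic inequality.* Let $\psi$ be smooth, with $\psi\ge\frac12$ on $Q$ and $\|\psi\|_{H^1(\mathbb R^2)}\le C_1$. We claim that, for $R$ large depending on $C_1$, and every $\beta>0$,
$$\beta^2\,m_Q(h)^{1/2}\le C\big(\mathcal E_Q(h)+\mathcal E_Q(h+\beta\psi)\big).\tag{20}$$

Let $v$ be the rescaled difference of the solutions for $h+\beta\psi$ and for $h$. Then $v_3\ge\beta/2$ on $\mathcal A\cap Q$. Adding the two variational inequalities bounds the energy of $v$ by that of any field in $\mathcal V$ with normal trace $\beta\psi$ on $\Gamma$. Using $\chi\beta\psi\,(1-z_3)_+e_3$, together with the Korn and Sobolev inequalities on $\Omega$, we obtain the scale-invariant bound $\|v\|_{L^6}\le C\beta$.

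The mean of $v$ over $B_Q$ is therefore at most $C\beta R^{-1/2}$ in modulus, and we choose $R$ to make this at most $\beta/4$. The Poincaré inequality and the trace embedding of $H^1(B_Q)$ into $L^4(Q)$ give
$$(\beta/4)^2\,m_Q^{1/2}\le C\int_{B_Q}|\nabla v|^2 .$$
This proves (20).

*Raising the height.* Write $h=\xi\,\mathcal C+\tilde h$, where $\xi:=h(0)$ is independent of $\tilde h$. For small $c$, we may apply (20) with $\psi=\mathcal C$ and $\beta=1/(2+|\xi|)$. The map $\xi\mapsto\xi+1/(2+|\xi|)$ has derivative in $[\frac34,\frac54]$, and changes the standard normal density by a bounded factor. Hence
$$\mathbb E\,\frac{m_Q^{1/2}}{(2+|\xi|)^2}\le C\,\mathbb E\,\mathcal E_Q.\tag{21}$$

Let $\sigma_0$ be the least eigenvalue of $\Sigma$, and take $c$ so small that $|\nabla^2\mathcal C+\Sigma|\le\sigma_0/4$ on $Q$, in operator norm. Assign each square to the first of the following classes that applies.

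(a) *$|\xi|>2T$ or $\sup_Q|\nabla^3\tilde h|>T^2$.* By Gaussian tails and the Borell–TIS inequality (Adler and Taylor, 2007), this has probability $o(s)$. The expected total area of these squares is $o(s)$.

(b) *$|\xi|\le T^{1/3}$.* Since $m_Q\le m_Q^{1/2}$, (19) and (21) bound the expected contact area in these squares by $CsT^{-1/3}=o(s)$.

(c) *$\sup_Q|\nabla^2\tilde h|>\sigma_0|\xi|/4$.* The third derivatives are at most $T^2$. So at some point $z'$ of a fixed grid of mesh $T^{-2}$ in $Q$, some entry of $\nabla^2\tilde h$ has modulus at least $\sigma_0|\xi|/16$. Hence one of the $O(T^4)$ Gaussian variables
$$\xi':=\xi\pm(32/\sigma_0)\,\partial_i\partial_j\tilde h(z')$$
is at most $-T^{1/3}$. These variables have bounded variance. Their covariance functions are
$$\psi:=\mathbb E[\xi'h(\cdot)]=\mathcal C\pm(32/\sigma_0)\big(\partial_i\partial_j\mathcal C(\cdot-z')-\partial_i\partial_j\mathcal C(z')\,\mathcal C\big).$$
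They are bounded in $H^1(\mathbb R^2)$ independently of $c$, and are at least $\frac12$ on $Q$ if $c$ is small. The Cameron–Martin formula gives
$$\mathbb E\big[\mathcal E_Q(h+\psi)\,\mathbf 1_{\{\xi'\le-T^{1/3}\}}\big]\le e^{-T^{1/3}}\,\mathbb E\big[\mathcal E_Q(h+\psi)\,e^{-\xi'}\big]\le Ce^{-T^{1/3}}\,\mathbb E\,\mathcal E_Q .$$
By (20) with $\beta=1$, and (19), the expected contact area in these squares is at most $C(1+T^4e^{-T^{1/3}})s/T=o(s)$.

(d) *All other squares.* Here $T^{1/3}<|\xi|\le2T$, and $|\nabla^2h+\xi\Sigma|\le\sigma_0|\xi|/2$ on $Q$. Thus $h$ or $-h$ is strongly concave on $Q$, with modulus $\sigma_0|\xi|/2$. The set $Q\cap\{|b|\le r\}$ therefore has area at most $C(r/\xi)^2$. Its intersection with $\mathcal A$ has area at most the geometric mean of this number and $m_Q$, which is at most
$$\frac{Cr\,m_Q^{1/2}}{|\xi|}\le CrT\,\frac{m_Q^{1/2}}{(2+|\xi|)^2}.$$
By (19) and (21), these squares contribute at most $Crs$. This proves (17).

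For (18), only class (d) needs further attention. Use polar coordinates about the point of $\overline Q$ at which the concave function $\pm h$ is largest. Along each ray the slope has modulus at least $\sigma_0|\xi|/2$ times the radius. So, for any real $t$ and $t'>0$, the set $Q\cap\{|h-t|\le t'\}$ has area at most $Ct'/|\xi|$. Taking $t'$ to be a small multiple of $|\xi|m_Q$, we find
$$\xi^2m_Q^{5/2}\le C\inf_t\|h-t\|^2_{L^4(\mathcal A\cap Q)} .$$

On $\mathcal A$ we have $\varepsilon h=\eta_3+sw^0$. By the Poincaré, trace and Sobolev inequalities, the right-hand side is at most
$$C\Big(\mathcal E_Q+s^2\varepsilon^{-2}\int_Q|\nabla w^0|^2\Big),$$
where the integral is in the original variables. By considering $m_Q\le\xi^{-2}$ and $m_Q>\xi^{-2}$ separately, we also have
$$m_Q\le2T\big(\xi^{-2}m_Q^{1/2}+\xi^2m_Q^{5/2}\big).$$
Sum over the squares that meet $\Gamma\setminus\Gamma_0$, and use (21). For these squares, the second part of (15) improves (19) to $o(s/T)$. By Lemma 2.7, the terms with $w^0$ contribute $O(Ts^2)=o(s)$. This proves (18). □

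### 4.2 Proof of Theorem 2.3

Part (i) follows from (15) and (9).

For (ii), choose an open $\Gamma_0\supset\Gamma_*$, with closure in $\Gamma$, outside which $U$ vanishes. Let
$$\mathcal A_0:=\mathcal A\cap\Gamma_0,\qquad\mathcal H:=\{z\in\Gamma_0\mid P_{\delta(z)}(b(z))>0\}.$$
We first show that these two sets nearly coincide. Fix $0<r\le1$.

On $\mathcal H\setminus\mathcal A_0$ the true pressure vanishes. Split this set according to whether $P_\delta\le r$. Lemma 3.1(i), (6) and Proposition 3.3 give
$$\limsup\,s^{-1}\mathbb E|\mathcal H\setminus\mathcal A_0|\le C(r^2+\alpha^{1/2}r^{-2}).$$

On $\mathcal A_0$ we have $\nabla w=0$ almost everywhere, since $w\in H^1(\Gamma_0)$. Let the set $\mathcal K:=\{|b|^2\le K\delta\}$ contain the support of $(\delta,b)\mapsto\hat Y_\delta(b,0)$. Split $\mathcal A_0\setminus\mathcal H$ into three parts, and bound the upper limit of the expected area of each, divided by $s$.

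1. Where $|\nabla\hat W_\delta|>r$, Proposition 3.3 gives the bound $C\alpha^{1/2}r^{-2}$.
2. Where $|\nabla\hat W_\delta|\le r$ and $(\delta,b)\notin\mathcal K$, we have $\nabla\hat W_\delta=\Sigma b$. Then (17) gives the bound $Cr$.
3. Where $|\nabla\hat W_\delta|\le r$ and $(\delta,b)\in\mathcal K$, Lemma 3.1(i), (8) and Chebyshev's inequality give the bound
$$C\,\mathfrak m\{P_\delta=0,\ |\nabla W_\delta|\le2r\}+C\alpha^2r^{-2}.$$

The measure in the third bound is finite, because $\nabla W_\delta-\Sigma b\in L^2(\mathfrak m)$. It tends to zero with $r$, because by analyticity $\nabla W\ne0$ almost everywhere outside the contact ellipse. Taking $r=\alpha^{1/8}$, we conclude that
$$\lim_{\alpha\to0}\ \limsup\,s^{-1}\,\mathbb E\,|\mathcal A_0\,\triangle\,\mathcal H|=0.\tag{22}$$

By the continuity and growth of $U$, for each $\beta>0$ there is a $C_\beta$ such that
$$|U(z,t)-U(z,t')|\le\beta(1+t'^4)+C_\beta|t-t'|^2 .$$
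On $\mathcal A_0\triangle\mathcal H$, one of $p$ and $P_\delta$ vanishes. Therefore, after enlarging $C_\beta$,
$$\Big|\int_{\mathcal A}U(z,p)-\int_{\mathcal H}U(z,xP_\delta)\Big|\le C|\mathcal A_0\triangle\mathcal H|+C\beta\int_{\mathcal H}(1+P_\delta^4)+C_\beta\|p-xP_\delta\|^2_{L^2(\Gamma_0)} .$$
Take expectations and divide by $s$. By (22), Lemma 3.1(i) and Proposition 3.3, the result vanishes on passing to the limit (4), then letting $\alpha\to0$, and finally $\beta\to0$.

It remains to evaluate the integral over $\mathcal H$. By Lemma 3.1(i) and (6),
$$s^{-1}\,\mathbb E\int_{\mathcal H}U(z,xP_\delta)\,dz\to a_0\int_\Gamma\mu(z)\,\mathbb E\,U(z,x_\infty(z)Z)\,dz.\tag{23}$$
The random integral, divided by $s$, converges in $L^1(\mathbb P)$ to the same limit. Indeed, the contribution of $\{\delta>K\}$ is uniformly small for large $K$, by Lemma 3.1(i). By Lemma 3.1(ii), the rest of the integral has variance at most
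$$C's\iint_{\Gamma\times\Gamma}\frac{\rho}{|z-z'|}\,dz\,dz'\le C's\rho=o(s^2).$$
Replacing $\mu$ by $\mu_0$ changes the limit in (23) by at most $C\alpha$. Since $a_0\mu_0=\lambda_\infty/(x_\infty\mathbb EZ)$, letting $\alpha\to0$ proves (ii).

For (iii), apply (ii) to a cut-off function $U(z)\in[0,1]$ that equals one near $\Gamma_*$. The remaining area is $o(s)$ in expectation, by (18). □

## References

Adler, R. J. and Taylor, J. E. (2007). *Random Fields and Geometry*. Springer, New York.

Archard, J. F. (1957). Elastic deformation and the laws of friction. *Proceedings of the Royal Society A*, **243**, pp. 190–205.

arXiv:2612.43834. Endorsing and extending the Kolmogorov approach to randomly rough contacts: distributions and spatial correlations of gap, stress, and displacement. Preprint.

Bush, A. W., Gibson, R. D. and Keogh, G. P. (1979). Strongly anisotropic rough surfaces. *Journal of Lubrication Technology*, **101**, pp. 15–20.

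Bush, A. W., Gibson, R. D. and Thomas, T. R. (1975). The elastic contact of a rough surface. *Wear*, **35**, pp. 87–111.

Caffarelli, L. A. and Mellet, A. (2008). Random homogenization of fractional obstacle problems. *Networks and Heterogeneous Media*, **3**, pp. 523–554.

Christiansen, S., Patriksson, M. and Wynter, L. (2000). Stochastic bilevel programming in structural optimization. Preprint dated March 9, 2000.

Cioranescu, D. and Murat, F. (1982). Un terme étrange venu d'ailleurs. In: *Nonlinear Partial Differential Equations and Their Applications, Collège de France Seminar*, Vol. II, Pitman, Boston, pp. 98–138.

Deangelis, F., Focardi, M. and Zeppieri, C. I. (2026). Stochastic homogenization of fractional obstacle problems. Preprint, arXiv:2604.09896.

Falk, R. S. (1974). Error estimates for the approximation of a class of variational inequalities. *Mathematics of Computation*, **28**, pp. 963–971.

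Greenwood, J. A. and Tripp, J. H. (1967). The elastic contact of rough spheres. *Journal of Applied Mechanics*, **34**, pp. 153–159.

Greenwood, J. A. and Williamson, J. B. P. (1966). Contact of nominally flat surfaces. *Proceedings of the Royal Society A*, **295**, pp. 300–319.

Hyun, S., Pei, L., Molinari, J.-F. and Robbins, M. O. (2004). Finite-element analysis of contact between elastic self-affine surfaces. *Physical Review E*, **70**, 026117.

Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press, Cambridge.

Johnson, K. L. (1985). *Contact Mechanics*. Cambridge University Press, Cambridge.

Kinderlehrer, D. (1981). Remarks about Signorini's problem in linear elasticity. *Annali della Scuola Normale Superiore di Pisa*, **8**, pp. 605–645.

Lindgren, G. (1972). Local maxima of Gaussian fields. *Arkiv för Matematik*, **10**, pp. 195–218.

Persson, B. N. J. (2001). Theory of rubber friction and contact mechanics. *Journal of Chemical Physics*, **115**, pp. 3840–3861.

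Petersson, J. and Sigmund, O. (1998). Slope constrained topology optimization. *International Journal for Numerical Methods in Engineering*, **41**, pp. 1417–1434.

Prodanov, N., Dapp, W. B. and Müser, M. H. (2014). On the contact area and mean gap of rough, elastic contacts: dimensional analysis, numerical corrections and reference data. *Tribology Letters*, **53**, pp. 433–448.

Yastrebov, V. A., Anciaux, G. and Molinari, J.-F. (2017). The role of the roughness spectral breadth in elastic contact of rough surfaces. *Journal of the Mechanics and Physics of Solids*, **107**, pp. 469–493.
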